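# The Price of Short Features in Efficient Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature graphs are tractable Markov networks that condition on a conjunction of literals and on its negation. We ask how much is lost when these conjunctions are limited to length $k$. For every fixed $k$, we give distributions on $n$ variables that have a feature tree of length $k+1$ and size $O(n^2)$, but need size $2^{\Omega(n)}$ at length $k$. Conversely, every feature graph of size $s$ can be rewritten at length $k$ with size $s^{O((n/k)\log 2k)}$. This is nearly optimal: for $s\ge n^3$ and $k$ up to a constant fraction of $n$, size $\min(2^n,s^{n/k})^{\Omega(1)}$ can be necessary. We also show that feature graphs of unlimited length can need size $2^{\Omega(n)}$ where deterministic decomposable circuits have polynomial size. All of these lower bounds tolerate an error of $10^{-5}$ in total variation. Finally, we give near-linear-size trees of length two on which every polynomial-size graph of length one loses $\Omega(n/\log^2 n)$ nats of expected log-likelihood.

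## 1 Introduction

Exact inference by search alternates between two steps: condition on something, and split the variables into independent groups. AND/OR graphs [6] condition on one variable at a time. Gogate, Webb and Domingos [7] proposed to condition on a *feature*, a conjunction of literals, and gave an algorithm for learning the resulting *feature trees* and *feature graphs*. Their guarantees need an exhaustive search over features of length $k$, which they found impractical beyond $k=3$. They argue that overlapping features can make models exponentially more compact, but do not determine what a bound on the length costs.

One might expect it to cost little, since a conjunction can be tested one literal at a time. The difficulty is the negation. A feature can fail in several ways, and its variables remain undetermined when it does. A feature graph may postpone asking why the feature failed until it has seen the outcome of other tests. A graph with shorter features may have to ask at once, and then remember the answer.

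In this paper we show that this effect makes feature length an infinite hierarchy, with an exponential gap between every two consecutive levels. We also determine the worst-case cost of shortening features, up to a factor of $O(\log 2k)$ in the exponent, for graphs of size at least $n^3$ and $k$ up to a constant fraction of $n$. The lower bounds concern the representation and allow a small constant error. They therefore apply to every learner that outputs such graphs, however much time and data it has.

The closest earlier work concerns length one. Graphs of length one are weighted decision-DNNFs, and graphs of any length are weighted d-DNNFs, that is, deterministic decomposable circuits. Beame et al. [1] separated these two classes through a quasi-polynomial simulation by read-once branching programs. That route gives lower bounds of at most $2^{O(\sqrt n)}$, and it does not cover conjunctions. Rectangle arguments [3], including their approximate versions [5, 10], give lower bounds for all deterministic decomposable circuits, and so cannot by themselves separate subclasses. We know of no earlier result on the classes between length one and unlimited length; see [9] for a recent map of the area. The nearest analogue is the hierarchy of $k$-DNF resolution in proof complexity [13].

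We borrow several ideas. Our shortening algorithm adapts the literal-counting argument of [4, 2]. Our hard distributions use pointers, in the tradition of [8], and the weighted-sum address of [12]. The lower bound ends with a rectangle argument. Its main new step is a sensitivity argument, in the spirit of [11], which shows that short features cannot locate the pointer without fixing many variables along the way.

We first give the upper bound, then the hard distributions and their analysis, and then the consequences. All results are asymptotic. The constants are large, and we have not tried to optimize them.

## 2 Background: Feature Graphs and Feature Length

Let $V$ be a set of $n$ binary variables. A literal assigns a value to one variable. A feature is a conjunction of literals on distinct variables, and its length is the number of literals. We write $\mathrm{TV}$ for total variation distance and fix $\epsilon=10^{-5}$. We say that $Q$ **approximates** $P$ if $\mathrm{TV}(P,Q)\le\epsilon$.

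DEFINITION 1. A **feature graph** is a rooted directed acyclic graph in which each node $v$ carries a distribution $Q_v$ over a nonempty scope $D(v)\subseteq V$. There are three kinds of node.

- A **leaf** has a single variable as its scope.
- An **A-node** has children whose scopes partition $D(v)$, and $Q_v$ is the product of their distributions.
- An **F-node** has a feature $F$ over $D(v)$ with $0<Q_v(F)<1$. Its two children have scope $D(v)$ and carry $Q_v(\cdot\mid F)$ and $Q_v(\cdot\mid\neg F)$.

The root has scope $V$, and its distribution is the one represented. The **size** is the number of nodes, and the **length** is the largest length of a feature. A **feature tree** is a feature graph that is a tree.

This is the model of [7] with exact independences at the A-nodes and with two conventions. We do not require the kinds of node to alternate. We also expand leaves down to single variables, as the learner of [7] does when it writes out a table. The second convention keeps inference linear: evaluating an unexpanded leaf below many negated features means counting the solutions of a CNF, which is #P-hard [14]. We place no restriction on the order of tests or on how often a variable is tested.

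EXAMPLE 1. Take $m$ pairs of variables $(y_j,y_j')$, and test the features $y_j\wedge y_j'$ in order until one holds. If the $j$-th is the first to hold, let the pairs be independent, with distributions that depend on $j$. This tree has length two and size $O(m^2)$. Replacing each negated feature by the two cases $\neg y_j$ and $y_j\wedge\neg y_j'$ doubles the rest of the tree at every step. The copies cannot in general be merged, because later branches weigh the two cases differently.

LEMMA 1. *Let $G$ represent $Q$, let $n\ge2$, and let $Q(\xi=b)>0$. The distribution of the other variables given $\xi=b$ has a feature graph $G[\xi=b]$ obtained from $G$ by removing nodes and literals. Every F-node containing the literal $\xi=1-b$ is removed. If $G$ is a tree, so is $G[\xi=b]$.*

*Proof.* Remove the nodes with scope $\{\xi\}$ and those that give $\xi=b$ probability zero. Condition the others on $\xi=b$. Bypass each F-node that is left with one child. If an F-node keeps both children, then its feature is consistent with $\xi=b$ and is not that literal alone; delete the literal if it occurs. Finally, discard unreachable nodes. ∎

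## 3 Shortening Features

Call an F-node *long* if its feature has length greater than $k$. Algorithm 1 branches on single variables until no long node remains.

---

**Algorithm 1**: SHORTEN

**Input**: A feature graph $G$ representing $Q$, a length $k$.
**Output**: A feature graph of length at most $k$ representing $Q$.

1. If $G$ has no long node, return $G$.
2. Find a literal $\xi=b$ that occurs in the most long nodes.
3. For each value $c$ with $Q(\xi=c)>0$, create an A-node whose children are a leaf fixing $\xi=c$ and SHORTEN$(G[\xi=c],k)$.
4. If only one A-node was created, return it. Otherwise return an F-node on $\xi$ with the two A-nodes as its children.

---

THEOREM 1 (**Cost of shortening**). *Let $G$ have size $s\ge2$, let $1\le k\le n$, and put $r=\lceil(2n/k)\ln s\rceil$. Algorithm 1 returns an equivalent graph of length at most $k$ and size at most*
$$6s\sum_{i\le r}\binom ni\;\le\;6s(2k)^r\;=\;s^{O((n/k)\log 2k)}.$$
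*If $G$ is a tree, so is the output.*

*Proof.* Equivalence follows from Lemma 1. There are at most $2n$ literals, so the chosen one occurs in at least a $k/2n$ fraction of the long nodes. The call that falsifies it multiplies their number by at most $e^{-k/2n}$, and the other call does not increase it.

Initially there are fewer than $s$ long nodes. Hence a branch of the recursion has at most $r$ falsifying calls, and at most $n$ calls in all. The recursion therefore has at most $\sum_{i\le r}\binom ni$ leaves. Each accounts for at most $s+5n\le6s$ nodes.

For $r\le n$ the sum is at most $(en/r)^r\le(2k)^r$. For $r>n$ it is $2^n\le(2k)^r$. ∎

## 4 Distributions That Need Long Features

The construction has parameters $t\ge2$, $w\ge1$, $R\in\{1,2t\}$ and $\gamma\in\{\frac12,\frac13,\ldots\}$. Put
$$\delta=\frac{\gamma}{1000},\qquad d=\frac{5000\,t}{\delta R},\qquad \ell=tw,$$
and let $m$ be a positive multiple of $d$.

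The variables form $m$ **blocks**. Each block has $2t$ **cells**, numbered $1,\ldots,2t$, and each cell has $w$ variables. Thus there are $M=2mt$ cells and $n=Mw=2m\ell$ variables. A cell is *empty* if all of its variables are 0, and *occupied* if exactly one is 1.

DEFINITION 2. A block is **plain** if $t+1$ of its cells are occupied and the others are empty. It is **marked** if $t$ are occupied and the others are empty. Let $U$ be the set of assignments in which all blocks are plain. Let $X$ be the set in which one block is marked and the others are plain. Let $\mu$ and $\nu$ be the uniform distributions on $U$ and $X$.

The **address** $a(x)$ of $x\in X$ consists of its marked block and the sum, modulo $R$, of the numbers of the occupied cells in that block. There are $K=mR\le M$ addresses. Each address will point to a set of cells, and we need these sets to be well spread.

LEMMA 2. *One can choose for each address $a$ a set $\Gamma(a)$ of $d$ cells from distinct blocks so that the following holds. For any weights $\alpha_c\in[0,1]$ on the cells with total at least $\delta M/2$, fewer than $K/50$ addresses have $\sum_{c\in\Gamma(a)}\alpha_c<10$.*

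*Proof.* Divide the blocks into $d$ equal groups. For each address independently, pick a uniform cell from each group.

Fix a set $\Pi$ of $\lceil K/50\rceil$ addresses and a set $C$ of $g=\lfloor\delta M/2\rfloor\ge\delta M/4$ cells. Then $\sum_{a\in\Pi}|\Gamma(a)\cap C|$ is a sum of independent indicators. Its mean is
$$|\Pi|\,dg/M\;\ge\;625\,|\Pi|\,M/K\;\ge\;12M.$$
By the Chernoff bound, it is below half its mean with probability at most $e^{-1.5M}$. There are at most $4^M$ pairs $(\Pi,C)$, so for some choice all of these sums are at least $10|\Pi|$.

The linear function $\sum_{a\in\Pi}\sum_{c\in\Gamma(a)}\alpha_c$ has nonnegative coefficients. Over weights with total at least $g$, it is therefore minimized by the indicator of a set of $g$ cells. So no $\Pi$ consists only of addresses whose sum is below 10. ∎

DEFINITION 3. Fix sets $\Gamma(a)$ as in Lemma 2. Divide $X$ into two classes according to the parity of the number of ones of $x$ in $\Gamma(a(x))$. Let $X^+$ be a class with $\nu(X^+)\ge\frac12$. The **pointer distribution** is
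$$P=\tfrac12\mu+\tfrac12\nu(\cdot\mid X^+).$$

LEMMA 3. *$P$ has a feature tree of length at most $\ell$ and size $O(2^d16^tn^2)$.*

*Proof.* Throughout, we omit tests whose outcome is forced. For each block and each set $T$ of $t$ of its cells, take the feature stating that all cells of $T$ are empty. It has length $\ell$. On the support of $P$, it holds exactly when the block is marked and $T$ is its set of empty cells. Test these features, at most $m4^t$ of them, in sequence.

If all of them fail, the conditional distribution is $\mu$, and the blocks are independent. If one holds, it determines the address $a$. Test each cell of $\Gamma(a)$ for emptiness. The parity is then decided, so the blocks are again independent.

In either case, split into blocks with an A-node. In each block, test every cell for emptiness and then split into cells. A single cell needs $O(w^2)$ nodes. There are at most $1+m4^t2^d$ splits into blocks, each with $O(m4^ttw^2)$ nodes below it. ∎

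### 4.1 The Lower Bound

THEOREM 2 (**Lower bound**). *Let $k\le(1-\gamma)\ell$. Every feature graph of length at most $k$ that approximates $P$ has size*
$$S\;\ge\;\frac{\delta\epsilon\,\exp(c_0\gamma^2mR)}{2(m+1)^2R^m},\qquad c_0=4\cdot10^{-12}.$$

The idea is to follow an assignment down the graph until the variables split into two large independent sets. We show that the node reached is usually the same for $x\in X$ as for a neighboring $u\in U$, so it reveals little about the address. The node must then predict parities at many addresses, and a small graph has too few nodes to do so.

Suppose that a graph of length at most $k$, size $S$ and distribution $Q$ violates the theorem. Since $c_0\gamma^2mR=\delta M/(100d)$, we have
$$N:=S(m+1)^2R^m<\tfrac12\delta\epsilon\,e^{\delta M/(100d)}.\tag{1}$$
In particular, $q:=(3/4)^{\delta M}$ satisfies $Sq\le\delta$.

LEMMA 4. *Fix $Z\subseteq V$ and draw $u\sim\mu$. Each of the following has probability at most $q$:*

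*(a) $u$ is 1 throughout $Z$, if $|Z|\ge\delta M$;*

*(b) $u$ is 0 throughout $Z$, if $|Z|\ge\delta n$;*

*(c) $u$ has at least $3\delta M$ ones in $Z$, if $|Z|\le\delta n$.*

*Proof.* Since $(t+1)/2t\le3/4$, any $r$ given variables are all 1 with probability at most $(3/4w)^r$. This gives (a). For (c), put $r=\lceil3\delta M\rceil$. A union bound gives $(e\delta n/r)^r(3/4w)^r\le(e/4)^r\le q$.

For (b), let $\phi_c$ be the fraction of cell $c$ that lies in $Z$. The ones of a block avoid $Z$ with probability equal to the average of $\prod(1-\phi_c)$ over all sets of $t+1$ of its cells. By Maclaurin's inequality, this is at most $(1-\sum\phi_c/2t)^{t+1}\le\exp(-\sum\phi_c/2)$. Multiplying over the blocks gives at most $e^{-\delta M/2}\le q$. ∎

#### 4.1.1 Short Features Do Not Locate the Mark

Call a node *wide* if its scope has more than $(1-\delta)n$ variables. A *terminal* is a wide A-node with no wide child.

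The **path** of an assignment $z$ starts at the root. At an F-node it follows the value of the feature on $z$. At an A-node it moves to the wide child, if there is one; there cannot be two. It stops at a terminal, denoted by $\mathrm{end}(z)$.

A path **pins** $\xi$ to $b$ if it takes the true branch of a feature containing the literal $\xi=b$. It is **loose** if it pins at most $4\delta M$ variables to 1 and at most $2\delta n$ variables to 0.

LEMMA 5. *Let $v$ be a terminal.*

*(a) There is a partition of $V$ into sets $A_1(v)$ and $A_2(v)$, each of size at least $\delta n$, that are independent under $Q(\cdot\mid\mathrm{end}=v)$.*

*(b) If $Q(z)>0$ and $\mathrm{end}(z)=v$, then every variable of $D(v)$ pinned by the path of $z$ is constant under $Q_v$.*

*Proof.* Expanding the wide nodes that are not terminals gives $Q=\sum_pQ^p$, where $p$ ranges over the directed paths from the root to a terminal. If $p$ ends at $v$, then
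$$Q^p(z)=g_p(z_{V\setminus D(v)})\,Q_v(z_{D(v)}).$$
Here $g_p$ is the product of the branch probabilities on $p$ and the distributions of the children that $p$ passes by at A-nodes. If $Q^p(z)>0$, then every node of $p$ gives $z$ positive probability. Hence $z$ agrees with every branch of $p$, and $p$ is the path of $z$.

It follows that, given $\mathrm{end}=v$, the set $V\setminus D(v)$ and the scopes of the children of $v$ are mutually independent. Each of these parts has at most $(1-\delta)n$ variables. If one has at least $\delta n$, take it as $A_1(v)$. Otherwise add parts until their union first reaches size $\delta n$. This proves (a).

For (b), replace $z_{D(v)}$ by any point in the support of $Q_v$. Then $Q^p$ remains positive, so the pinned literals remain true. ∎

LEMMA 6. *The path of $u\sim\mu$ is loose except with probability $2\epsilon+3\delta$.*

*Proof.* Since $\mu\le2P$, we have $Q(u)=0$ with probability at most $2\epsilon$. For a terminal $v$, let $Z_b(v)$ be the set of variables that are constantly $b$ under $Q_v$. If $Q(u)>0$ and $\mathrm{end}(u)=v$, then $u$ equals $b$ throughout $Z_b(v)$.

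Apply Lemma 4 to $Z_1(v)$, $Z_0(v)$ and $V\setminus D(v)$, for every terminal $v$. Except with further probability $3Sq\le3\delta$, the terminal $v=\mathrm{end}(u)$ has $|Z_1(v)|<\delta M$ and $|Z_0(v)|<\delta n$, and $u$ has fewer than $3\delta M$ ones outside $D(v)$. Also $|V\setminus D(v)|<\delta n$. By Lemma 5(b), the path is loose. ∎

An **edge** is a pair $(u,x)\in U\times X$ in which $x$ is obtained by erasing a single 1 of $u$. Each $u$ lies on $m(t+1)$ edges. Each $x$ lies on $\ell$ edges $(x^\xi,x)$, one for each variable $\xi$ in the empty cells of its marked block. A uniform edge therefore has marginals $\mu$ and $\nu$.

The next lemma is the only place where we use the bound on feature length.

LEMMA 7. *For a uniform edge, $\Pr[\mathrm{end}(u)\ne\mathrm{end}(x)]\le0.06+2\epsilon$.*

*Proof.* Define the *cut path* of an assignment by stopping its path just after the first step at which it ceases to be loose. A loose path is not cut.

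Call $u$ *typical* if every feature of the graph that holds on $u$ has fewer than $\delta M$ positive literals and fewer than $\delta n$ negative literals. By Lemma 4, $u$ is typical except with probability $Sq\le\delta$. The cut path of a typical $u$ pins at most $5\delta M$ variables to 1 and at most $3\delta n$ to 0.

Call an edge *good* if $u$ is typical and its cut path does not pin the erased variable. Given $u$, that variable is uniform among at least $M/2$ ones. So an edge is good except with probability $11\delta$.

Fix $x$, and let $H$ be the set of variables $\xi$ for which $(x^\xi,x)$ is a good edge. For $\xi\in H$, let $\tau(\xi)$ be the first step at which the cut path of $x$ pins $\xi$, or $\infty$ if there is none. A feature that mentions $\xi$ and is tested before step $\tau(\xi)$ is false on $x$. It is also false on $x^\xi$, because the edge is good. Hence the two cut paths agree before step $\tau(\xi)$, and they coincide if $\tau(\xi)=\infty$.

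Let $T\subseteq H$ be the set of variables with finite $\tau$. Let $W$ be the number of pairs $(\xi',\xi)\in H^2$ with $\tau(\xi')<\tau(\xi)$. We bound $W$ from both sides.

First, a step pins at most $k$ variables. So each member of $T$ differs in $\tau$ from at least $|H|-k$ members of $H$, and
$$W\ge|T|\,(|H|-k)/2.$$
If $\ell-|H|\le\gamma\ell/2$, this gives $|T|\le4W/(\gamma\ell)$. Otherwise $|T|\le\ell\le2(\ell-|H|)/\gamma$. In both cases,
$$\frac{|T|}{\ell}\le\frac{4W}{\gamma\ell^2}+\frac2\gamma\Big(1-\frac{|H|}{\ell}\Big).\tag{2}$$

Second, for each pair counted by $W$, the assignment $x^\xi$ is typical, and its cut path pins $\xi'$ to 0. Moreover, $\xi'$ lies in the same block as $\xi$. Given $u$, the block of the erased variable is uniform. Averaging over $x\sim\nu$ therefore gives
$$\mathbb E[W]/\ell\le3\delta n/m=6\delta\ell.$$

By (2), $\mathbb E|T|/\ell\le(24+22)\delta/\gamma$. Adding the edges that are not good, the two cut paths differ with probability at most $57\delta/\gamma=0.057$. If they coincide and the path of $u$ is loose, then the ends coincide. Lemma 6 and $3\delta\le0.003$ complete the proof. ∎

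#### 4.1.2 Small Graphs Do Not Remember the Parities

LEMMA 8. *Let $\kappa$ be a function on assignments whose value determines a set $A\subseteq V$. Suppose that under $Q$, given $\kappa$, the variables in $A$ are independent of the rest. Draw $z\sim P$ and then $z'\sim P(\cdot\mid\kappa=\kappa(z))$. The hybrid that equals $z'$ on $A$ and $z$ elsewhere lies outside the support of $P$ with probability at most $4\epsilon$.*

*Proof.* Define conditional distributions arbitrarily on null events. By the triangle inequality,
$$\mathbb E_{\kappa\sim P}\,\mathrm{TV}\big(P(\cdot\mid\kappa),Q(\cdot\mid\kappa)\big)\le2\epsilon.$$
So running the experiment with $Q$ in place of $P$ changes the law of $(z,z')$ by at most $3\epsilon$. In that experiment the hybrid has law $Q$, and it leaves the support of $P$ with probability at most $\epsilon$. ∎

For $i\in\{1,2\}$, the **summary** $\kappa_i(z)$ records $v=\mathrm{end}(z)$ and two numbers for each block. The first is the number of ones of the block that lie in $A_i(v)$. The second is the sum of their cell numbers modulo $R$. These numbers depend only on the variables in $A_i(v)$. By Lemma 5(a), Lemma 8 applies with $A=A_i(v)$ both to $\mathrm{end}$ and to $\kappa_i$.

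Call a value $h$ of $\kappa_i$ **heavy** if
$$\mu(\kappa_i=h)\ge\epsilon/N\qquad\text{and}\qquad\mu(\kappa_i=h)\ge P(\kappa_i=h)/50.$$

LEMMA 9. *For $u\sim\mu$, the value $\kappa_i(u)$ is heavy except with probability $9\epsilon+0.02$.*

*Proof.* Apply Lemma 8 to $\mathrm{end}$. By averaging, we can fix one choice $z^v$ of $z'$ for each terminal $v$ so that the hybrid lies in the support except with probability $4\epsilon$ over $z\sim P$.

On the support, the vector of block totals takes only $m+1$ values. The block counts of $z$ and $z^v$ within $A_i(v)$ differ by exactly the difference between the block totals of $z$ and of the hybrid. Hence there is a set of at most $S(m+1)^2R^m=N$ values that contains $\kappa_i(z)$ except with $P$-probability $4\epsilon$, and so except with $\mu$-probability $8\epsilon$.

The values in this set that violate the first condition have total $\mu$-probability at most $\epsilon$. The values that violate the second have total $\mu$-probability at most $1/50$. ∎

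Let $h$ be a heavy value of $\kappa_i$ with terminal $v$, and put $A=A_i(v)$. Write $\chi_a(z)$ for the parity of the number of ones of $z$ that lie both in $A$ and in a cell of $\Gamma(a)$. Call $a$ **free** for $h$ if both values of $\chi_a$ have probability at least $1/8$ under $\mu(\cdot\mid\kappa_i=h)$.

LEMMA 10. *For each heavy $h$, fewer than $K/50$ addresses are not free.*

*Proof.* Suppose otherwise. For each address $a$ that is not free, let $b_a$ be the value that $\chi_a$ takes with conditional probability above $7/8$. We choose $L=\lfloor\delta M/8d\rfloor+1$ such addresses $a_1,\ldots,a_L$ in turn.

When choosing $a_j$, call the cells of $\Gamma(a_1),\ldots,\Gamma(a_{j-1})$ *exposed*. Call a cell *spent* if it is exposed or if its block has at least $t/2$ exposed cells. At most $4d(L-1)\le\delta M/2$ cells are spent. Let $\alpha_c$ be 0 if $c$ is spent, and otherwise the fraction of $c$ that lies in $A$. These weights total at least $\delta M/2$. By Lemma 2, some address $a_j$ that is not free has $\sum_{c\in\Gamma(a_j)}\alpha_c\ge10$.

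Now work under $\mu$, and condition on the contents of the exposed cells. The cells of $\Gamma(a_j)$ lie in distinct blocks, so they remain independent. The block of an unspent cell $c$ has at most $(t-1)/2$ exposed cells. Among its other cells, at least $t/2$ are occupied and at least $t/4$ are empty. Thus $c$ is occupied with some probability $p_c\in[\frac14,\frac78]$, and it contains a 1 in $A$ with probability $p_c\alpha_c$. Therefore
$$\big|\mathbb E(-1)^{\chi_{a_j}}\big|\le\prod_{c\in\Gamma(a_j)\text{ unspent}}|1-2p_c\alpha_c|\le\prod_{c\in\Gamma(a_j)}\Big(1-\frac{\alpha_c}4\Big)\le e^{-2.5}<0.1.$$
So $\chi_{a_j}=b_{a_j}$ has probability at most $0.55$ given the earlier parities. By the Azuma–Hoeffding inequality, at least $3L/4$ of these equalities hold with $\mu$-probability at most $e^{-0.08L}$.

Given $\kappa_i=h$, however, fewer than $L/8$ of them fail on average. By Markov's inequality, at least $3L/4$ hold with conditional probability at least $1/2$. Hence
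$$\mu(\kappa_i=h)\le2e^{-0.08L}\le2e^{-\delta M/(100d)}<\epsilon/N,$$
where the last step uses (1). This contradicts heaviness. ∎

*Proof of Theorem 2.* Draw a uniform edge $(u,x)$. Given $u$, each address has probability at most $2/K$ of being $a(x)$. Indeed, for $R=1$ the address is a uniform block. For $R=2t$, erasing different ones gives different addresses.

We claim that, with good probability, $\mathrm{end}(u)=\mathrm{end}(x)$ and, for both values of $i$, the summary $\kappa_i(u)$ is heavy and $a(x)$ is free for it. By Lemmas 7, 9 and 10, this fails with probability at most
$$(0.06+2\epsilon)+2(9\epsilon+0.02+0.04)<\tfrac14.$$
When it holds, the erased variable lies outside $A_i(\mathrm{end}(u))$ for one of the two values of $i$. For that value, $\kappa_i(x)=\kappa_i(u)$.

Let $X_i$ be the set of $x\in X^+$ such that $\kappa_i(x)$ is heavy and $a(x)$ is free for it. Since $\nu(X^+)\ge\frac12$, we have shown that $\nu(X_1\cup X_2)\ge\frac14$. So $P(X_i)\ge\frac1{16}$ for some $i$.

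Apply Lemma 8 to this $\kappa_i$, and suppose that $z=x\in X_i$. Put $h=\kappa_i(x)$ and $a=a(x)$. The hybrid has the same block totals as $x$, and the same sums of cell numbers modulo $R$. If it lies in the support of $P$, it therefore lies in $X^+$ and has address $a$. This forces $\chi_a(z')=\chi_a(x)$.

On the other hand, $P\ge\mu/2$, the value $h$ is heavy, and $a$ is free for it. So $\chi_a(z')\ne\chi_a(x)$ with probability at least
$$\frac{\mu(\kappa_i=h)}{2P(\kappa_i=h)}\cdot\frac18\ge\frac1{800}.$$
The hybrid thus leaves the support with probability at least $1/12800>4\epsilon$. This contradicts Lemma 8. ∎

## 5 Consequences for Model Size and Likelihood

To reach any desired number of variables, we pad $P$ with variables fixed to 0. This adds $O(n)$ nodes to the tree and preserves the lower bound. Indeed, conditioning an approximation on the padding being 0 does not increase its error, and by Lemma 1 it does not increase its size or length.

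THEOREM 3 (**Strict hierarchy**). *Fix $k\ge1$. For all large $n$, some distribution on $n$ variables has a feature tree of length $k+1$ and size $O(n^2)$, while every feature graph of length at most $k$ that approximates it has size $2^{\Omega(n)}$. The constants depend on $k$.*

*Proof.* Take $t=k+1$, $w=R=1$ and $\gamma=1/(k+1)$. Then $d$ is constant, and we can take $m=\Theta(n)$. Apply Lemma 3 and Theorem 2. ∎

Thus one extra literal can outweigh any amount of node merging. The support in Theorem 3 is also simple. It is defined by $O(n^2)$ constraints on boundedly many variables each: every block is plain or marked, no two blocks are marked, and a marked block has the correct parity in the cells it points to.

THEOREM 4 (**Theorem 1 is nearly optimal**). *There is an absolute constant $c>0$ such that the following holds for all large $n$, all $1\le k\le cn$ and all $s\ge n^3$. Some distribution on $n$ variables has a feature tree of length at most $3k$ and size at most $s$, while every feature graph of length at most $k$ that approximates it has size at least $\min(2^n,s^{n/k})^c$.*

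*Proof.* Take
$$\gamma=\tfrac12,\qquad t=\max\big(2,\min(k,\lfloor\tfrac1{20}\log_2s\rfloor)\big),\qquad w=\lceil2k/t\rceil.$$
Then $2k\le\ell\le3k$. Let $t_0$ be a constant such that $\ln2t\le c_0t/4$ for all $t\ge t_0$. Take $R=2t$ if $t\ge t_0$, and $R=1$ otherwise. In both cases $d$ is bounded by an absolute constant.

Let $m$ be the largest multiple of $d$ with $2m\ell\le n$. If $c$ is small enough, then $m\ge n/12k$, and $m$ exceeds any prescribed constant.

Lemma 3 gives a tree of size $O(s^{1/5}n^2)\le s$. Theorem 2 gives
$$\ln S\ge\frac{c_0mt}{4t_0}-2\ln(m+1)-O(1)=\Omega\Big(\frac nk\min(k,\log s)\Big).\qquad∎$$

Every distribution has a tree of length one and size $O(2^n)$. So Theorems 1 and 4 match up to a constant factor in the exponent when $k=O(\log s)$, and up to a factor of $O(\log 2k)$ throughout the range of Theorem 4.

Determinism is not needed for these separations. In Lemma 3, omit only the tests that are *logically* forced. In a nonempty cell, test the variables until the first 1, and make the remaining ones independent leaves. Every test concerns a single block, so the splits into blocks remain valid, and the size bound is unchanged. Moving all probabilities slightly into $(0,1)$ gives a strictly positive distribution as close to $P$ as desired. Theorems 3 and 4 therefore hold for strictly positive distributions, with error $\epsilon/2$.

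Combining the upper and lower bounds shows that the hierarchy does not exhaust the tractable circuits. A *deterministic decomposable circuit* is defined as in Definition 1, except that F-nodes are replaced by mixtures of children with equal scopes and disjoint supports.

THEOREM 5 (**Unlimited length**). *For all large $n$, some distribution on $n$ variables has a deterministic decomposable circuit of size $O(n^4)$, while every feature graph that approximates it, of any length, has size $2^{\Omega(n)}$.*

*Proof.* Take $\gamma=\frac12$, $w=1$ and $R=2t$. Then $d$ is an absolute constant. Take $m=d$ and $t=\Theta(n)$.

The set $U$, and each set $\{x\in X^+:a(x)=a\}$, has an ordered decision diagram of width $O(t^2)$. The diagram reads the blocks in order and stores a count, a sum modulo $2t$ and a parity. The uniform distribution on each of these sets thus has a circuit of size $O(n^3)$. The sets are disjoint, there are $O(n)$ of them, and $P$ is a mixture of these uniform distributions.

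Put $k=\lfloor t/2\rfloor$. By Theorem 2, an approximation of length at most $k$ has size at least $e^{\eta n}$, for some constant $\eta>0$. Suppose an approximation of any length has size $s\le e^{\beta n}$. Theorem 1 shortens it to length $k$ with $r=O(\beta n)$. The result has size at most $6s\sum_{i\le r}\binom ni$, which is below $e^{\eta n}$ if $\beta$ is a small enough constant. ∎

At length one, the small constant error can be amplified to a nearly linear loss in expected log-likelihood.

THEOREM 6 (**Loss in log-likelihood**). *There is an absolute constant $c>0$ such that the following holds for all large $n$ and all $S$ with $n\le S\le2^{cn}$. Some distribution $P^*$ on $n$ variables has a feature tree of length two and size $O(n\log S)$, while every $Q$ with a feature graph of length one and size at most $S$ satisfies $\mathrm{KL}(P^*\|Q)\ge cn/\log S$.*

*Proof.* By Theorem 3 with $k=1$, there is a distribution on $n_1=\Theta(\log S)$ variables that has a tree of length two and size $O(n_1^2)$, and that no graph of length one and size at most $S$ approximates. Let $P^*=\prod_jP_j$ consist of $\lfloor n/n_1\rfloor$ independent copies on disjoint groups of variables, together with one group of padding. Its tree has size $O(nn_1)$.

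Fix a group $j$ and an assignment $z_{-j}$ to the other groups. Modify the graph of $Q$ as follows. Delete the nodes whose scope misses group $j$. Bypass each F-node on another group by following $z_{-j}$. Keep all remaining branch probabilities and leaves.

In the original graph, below a child of an F-node on $\xi$, every leaf for $\xi$ is fixed to the value that this child requires. So the result is a valid feature graph on group $j$, of length at most one and size at most $S$. Call its distribution $Q^j(\cdot\,;z_{-j})$.

Each F-node and each leaf belongs to exactly one group. Induction from the leaves therefore gives $Q(z)=\prod_jQ^j(z_j;z_{-j})$. The groups are independent under $P^*$, so
$$\mathrm{KL}(P^*\|Q)=\sum_j\mathbb E_{z_{-j}}\,\mathrm{KL}\big(P_j\,\|\,Q^j(\cdot\,;z_{-j})\big).$$
By Pinsker's inequality, each copy contributes at least $2\epsilon^2$. The padding contributes a nonnegative term. ∎

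Taking $\log S=\log^2n$ gives trees of size $O(n\log^2n)$ on which every polynomial-size graph of length one loses $\Omega(n/\log^2n)$ nats.

## 6 Conclusions

We have shown that the bound on feature length limits what a small feature graph can represent, and not only how fast its features can be found. Each additional literal can save an exponential factor in size, even when a small constant error is allowed. The worst-case cost of shortening is governed by $(n/k)\log s$, up to a factor of $O(\log 2k)$ in the exponent. Even features of unlimited length fall exponentially short of general deterministic decomposable circuits.

Two questions remain open. We do not know whether the factor $\log 2k$ is necessary when $k$ is much larger than $\log s$. We also do not know whether the nearly linear loss of Theorem 6 holds at lengths above one, where a single feature can involve several independent copies.

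## References

[1] P. Beame, J. Li, S. Roy, and D. Suciu. Lower bounds for exact model counting and applications in probabilistic databases. In *UAI*, 2013.

[2] E. Ben-Sasson and A. Wigderson. Short proofs are narrow: resolution made simple. *Journal of the ACM*, 48(2), 2001.

[3] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. Knowledge compilation meets communication complexity. In *IJCAI*, 2016.

[4] M. Clegg, J. Edmonds, and R. Impagliazzo. Using the Groebner basis algorithm to find proofs of unsatisfiability. In *STOC*, 1996.

[5] A. de Colnet and S. Mengel. Lower bounds for approximate knowledge compilation. In *IJCAI*, 2020.

[6] R. Dechter and R. Mateescu. AND/OR search spaces for graphical models. *Artificial Intelligence*, 171(2–3), 2007.

[7] V. Gogate, W. A. Webb, and P. Domingos. Learning efficient Markov networks. In *NIPS*, 2010.

[8] S. Jukna, A. Razborov, P. Savický, and I. Wegener. On P versus NP ∩ co-NP for decision trees and read-once branching programs. *Computational Complexity*, 8(4), 1999.

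[9] D. Kahdian, O. Broadrick, G. Van den Broeck, and R. Geh. A tractable circuit zoo. arXiv:2612.41599.

[10] J. Leland and Y. Choi. On the hardness of approximating distributions with probabilistic circuits. arXiv:2506.01281, 2025.

[11] N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20(6), 1991.

[12] P. Savický and S. Žák. A read-once lower bound and a (1,+k)-hierarchy for branching programs. *Theoretical Computer Science*, 238, 2000.

[13] N. Segerlind, S. Buss, and R. Impagliazzo. A switching lemma for small restrictions and lower bounds for k-DNF resolution. *SIAM Journal on Computing*, 33(5), 2004.

[14] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3), 1979.
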